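# Transparent integral action of port-Hamiltonian systems with bounded unknown damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral action designed without knowledge of the damping of a port-Hamiltonian system treats part of that damping as a disturbance. It therefore alters the energy-shaping design even when there is nothing to reject. We show that state feedback can avoid this if the actuated block of the damping has a known upper bound and a known, arbitrarily small, amount of damping acts on the passive output. The proposed continuous controller is *transparent*: its output is exactly zero along every undisturbed trajectory. It preserves asymptotic stability under constant matched disturbances, using inputs in any closed convex set that contains the origin and the disturbance. For radially unbounded Hamiltonians it also preserves global asymptotic stability, and the integral of the squared rejection error is at most an explicit multiple of the initial energy plus a term independent of the initial state. In the worst case over plants, no transparent controller has a smaller multiple. For continuous controllers, neither damping bound can be dropped in general.

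## 1. Introduction

Interconnection and damping assignment passivity-based control (IDA-PBC) stabilises a system by giving it a port-Hamiltonian (pH) structure with a chosen energy (Ortega and García-Canseco, 2004). Constant disturbances are then handled by an outer loop with integral action. Such loops were developed by Donaire and Junco (2009), Ortega and Romero (2012) and Ferguson et al. (2017, 2020a). They have since been extended to disturbances that are generated by an exosystem (Ferguson et al., 2020b), state-dependent (Franco et al., 2024) or dynamically coupled to the plant (Harandi, 2026).

The damping of the plant is seldom known. Ferguson et al. (2018) showed that an upper bound on its actuated block is enough for integral action. Their controller, however, injects damping in proportion to that bound, and it responds to friction as it does to a disturbance. It thus changes the transient and uses actuator authority when no disturbance is present. This raises a question that does not appear to have been studied: can integral action tell a disturbance from unknown damping, and act only on the former?

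We show that it can, if the upper bound is complemented by a positive lower bound on the damping of the passive output. A disturbance may be indistinguishable from damping for a long time, but only while the stored energy is falling. The proposed controller waits for as long as its input is consistent with an averaged dissipation inequality, and corrects the input otherwise. It needs no margin between the disturbance and the input constraint. If it is initialised with a valid bound on the disturbance, its rejection error never increases. For radially unbounded Hamiltonians, we also find the exact worst-case cost of waiting per unit of initial energy.

The controller is continuous but not smooth, and we do not require the closed loop to be in pH form. Section 5 shows that smoothness conflicts with transparency when exponential convergence is required.

**Notation.** $|\cdot|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and gradients are column vectors. $\Pi$ is the Euclidean projection onto the input set $\mathcal U$. Inequalities between symmetric matrices refer to their quadratic forms. Derivatives of locally Lipschitz functions of time are taken almost everywhere.

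## 2. Problem formulation

Consider the pH system

$$
\dot x=[J(x)-R(x)]\nabla\mathcal H+G(u-d),\qquad y=G^\top\nabla\mathcal H,\qquad G=\begin{bmatrix}I_m\\0\end{bmatrix},\tag{1}
$$

where $x=\operatorname{col}(x_a,x_u)\in\mathbb R^n$, $x_a\in\mathbb R^m$, and $d$ is a constant disturbance. The matrices $J=-J^\top$ and $R=R^\top\ge0$ are $C^1$. The Hamiltonian $\mathcal H\ge0$ is $C^2$ and has an isolated zero at $x^\star$. The state, $J$ and $\mathcal H$ are known, while $R$ and $d$ are not. The *nominal system* is (1) with $u=d=0$ and the true damping $R$.

A controller is a system

$$
\dot\zeta=\varphi(x,\zeta),\qquad u=\upsilon(x,\zeta),\qquad \zeta(0)=\iota(x(0)),\tag{2}
$$

on a Euclidean space, with $\varphi$ and $\upsilon$ continuous. Solutions exist by Peano's theorem. Uniqueness is not assumed, and the results of Section 4 hold for every solution.

The controller is *transparent* for $R$ if, when $d=0$, every maximal closed-loop solution from every $x(0)$ has $u\equiv0$ and exists as long as the nominal trajectory does. It *rejects* $d$ from $x(0)$ if every maximal solution exists for all $t\ge0$ and satisfies $x(t)\to x^\star$.

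**Problem statement:** Given a closed convex set $\mathcal U\subseteq\mathbb R^m$ with $0\in\mathcal U$, and a class of damping matrices, find one controller such that, for each $R$ in the class:

- the controller is transparent;
- the input remains in $\mathcal U$;
- for each $d\in\mathcal U$, the closed loop has an equilibrium with $x=x^\star$ that inherits the asymptotic stability of the nominal system.

The restriction $d\in\mathcal U$ is necessary, since $u=d$ at such an equilibrium.

## 3. Previous work

When $R$ is known, the problem is solved by a disturbance observer of the type used by Chen et al. (2000):

$$
u=\lambda(x_c-x_a),\qquad \dot x_c=G^\top(J-R)\nabla\mathcal H,\qquad x_c(0)=x_a(0).
$$

Indeed, $\dot u=\lambda(d-u)$. If $R$ is replaced by an estimate $\hat R$, then $u$ follows $d+G^\top(R-\hat R)\nabla\mathcal H$ instead, and the unknown damping is cancelled along with the disturbance. Performance recovery by disturbance observers (Back and Shim, 2008) likewise recovers the trajectories of a chosen model. Transparency asks for those of the true, uncertain plant.

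For unknown $R$, Ferguson et al. (2018) proposed

$$
\begin{aligned}
u&=-(J_{aa}+D_{c_1}+D_{c_2}+D_{c_3})y-(D_{c_1}+D_{c_3})K_i(x_a-x_c),\\
\dot x_c&=-(D_{c_2}+D_{c_3})y+J_{au}\nabla_{x_u}\mathcal H,
\end{aligned}\tag{3}
$$

where the gains are positive definite and the subscripts $a,u$ denote blocks. They proved stability if $3D_{c_3}>R_{aa}(x)$, and asymptotic stability if $y$ is also detectable. The law (3) is not designed to meet the first two requirements above. Input saturation is treated for passive systems by Govindaraj and Paunonen (2025), who keep the steady-state input a positive distance from the limit.

Our design uses several known ideas. The signals $a$ and $b$ below are versions of the momentum and energy residuals used for collision detection by De Luca et al. (2006). Updating an estimate only when the data contradict it underlies the goal inequalities of Yakubovich (1966), relative dead zones (Kreisselmeier and Anderson, 1986) and consistent model chasing (Ho et al., 2021). The update is a projected gradient flow with a step in the manner of Polyak (1969). What is new is the combination of the two residuals into a ball that contains $d$, the resulting Lyapunov function, and the matching lower bound.

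## 4. Main result

Fix $\alpha,r,\lambda>0$. The controller has the state $(x_c,\eta,c,u)\in\mathbb R^m\times\mathbb R\times\mathbb R^m\times\mathbb R^m$. Define

$$
a=\lambda(x_c-x_a),\qquad b=\lambda(\eta-\mathcal H(x)),\qquad z=a-\tfrac r2c,
$$

and the function of $\theta\in\mathbb R^m$

$$
g(\theta)=|\theta-a|^2-r(b-c^\top\theta).\tag{4}
$$

Its gradient is $2(\theta-z)$, so $\{g\le0\}$ is a ball centred at $z$, possibly empty. Finally, let

$$
\psi=g(u)_+,\qquad \mu=\frac{\psi}{\psi+|u-z|^2},\qquad v=\mu(u-z),\qquad \Delta=\Pi(u-v)-u,
$$

with $\mu=0$ when $\psi=0$.

**Proposition 1.** *The controller*

$$
\begin{aligned}
\dot x_c&=G^\top J\nabla\mathcal H-\alpha y+u-a, &\qquad \dot c&=\lambda(y-c),\\
\dot\eta&=-\alpha|y|^2+y^\top u-b, & \dot u&=\lambda\Delta
\end{aligned}\tag{5}
$$

*is continuous, and $u(0)\in\mathcal U$ implies $u(t)\in\mathcal U$. In closed loop with (1),*

$$
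\dot a=\lambda(f+d-a),\qquad \dot b=\lambda(P+y^\top d-b),\tag{6}
$$

*where $S=R-\alpha GG^\top$, $f=G^\top S\nabla\mathcal H$ and $P=\nabla\mathcal H^\top S\nabla\mathcal H$. For $d\in\mathcal U$, the closed loop has the equilibrium*

$$
(x,a,b,c,u)=(x^\star,d,0,0,d).\tag{7}
$$

*Proof.* By definition,

$$
0\le\mu\le1,\qquad \psi=\mu\psi+\mu|u-z|^2,\qquad |v|^2\le\mu\psi .\tag{8}
$$

The last inequality shows that $v$ is continuous also where the denominator of $\mu$ vanishes. Variation of constants gives

$$
u(t)=\exp(-\lambda t)\,u(0)+\int_0^t\lambda\exp(-\lambda(t-\tau))\,\Pi(u(\tau)-v(\tau))\,d\tau,
$$

which is an average of points of $\mathcal U$. The plant satisfies

$$
\dot x_a=G^\top J\nabla\mathcal H-\alpha y-f+u-d,\qquad \dot{\mathcal H}=-\alpha|y|^2-P+y^\top(u-d).
$$

Subtracting these equations from those of $x_c$ and $\eta$ gives (6). At (7) we have $\nabla\mathcal H=0$ and $v=0$, so all derivatives vanish. ∎

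From now on $u(0)$ and $d$ belong to $\mathcal U$, and stability is understood relative to the invariant set $\{u\in\mathcal U\}$. The standard initialisation, with a parameter $\varrho\ge0$, is

$$
x_c(0)=x_a(0),\qquad \eta(0)=\mathcal H(x(0))+\frac{\varrho^2}{\lambda r},\qquad c(0)=u(0)=0.\tag{9}
$$

It gives $g(\theta)=|\theta|^2-\varrho^2$ at $t=0$. The parameters $\alpha$ and $r$ are the only information about the damping that is used.

**Assumption 2.** For all $x$,

$$
R(x)\ge\alpha GG^\top,\qquad R_{aa}(x)\le(\alpha+r)I_m .
$$

The first inequality is what a damping injection $-\alpha y$ provides. No upper bound is placed on $R_{au}$ or $R_{uu}$. Write

$$
e=u-d,\qquad \chi=g(d).
$$

The next result shows that the ball $\{g\le0\}$, once it contains $d$, always does.

**Proposition 3.** *Under Assumption 2, the closed loop (1), (5) satisfies*

$$
\dot\chi\le-\lambda\chi,\tag{10}
$$

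$$
\frac1\lambda\frac{d}{dt}|e|^2=2e^\top\Delta\le-\mu\left(|e|^2+\tfrac12\psi\right)+\chi_+ .\tag{11}
$$

*Consequently, with the initialisation (9):*

*(i) The controller is transparent.*

*(ii) If $|d|\le\varrho$, then $|u(t)-d|$ is non-increasing.*

*(iii) For any $\varrho\ge0$, $|u(t)-d|\le\sqrt2\,|d|$.*

*Proof.* Since $S\ge0$, the Cauchy–Schwarz inequality gives $(w^\top f)^2\le(w^\top S_{aa}w)P\le rP$ for each unit vector $w$. Hence $|f|^2\le rP$. By (5) and (6),

$$
\begin{aligned}
\dot\chi/\lambda&=2(a-d)^\top(f-a+d)-rP+r(b-c^\top d)\\
&=-\chi-|f-a+d|^2+|f|^2-rP,
\end{aligned}
$$

which proves (10).

As $d\in\mathcal U$, the variational inequality for the projection reads $(v+\Delta)^\top(e+\Delta)\le0$. Therefore

$$
e^\top\Delta\le-v^\top e-v^\top\Delta-|\Delta|^2\le-v^\top e+\tfrac14|v|^2 .
$$

Expanding $g$ about $u$ gives $\chi=g(u)-2(u-z)^\top e+|e|^2$. Since $\mu g(u)=\mu\psi$, it follows that

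$$
2v^\top e=\mu(|e|^2+\psi-\chi).
$$

Together with (8), the last two relations prove (11).

Under (9), $e(0)=-d$ and $\chi(0)=|d|^2-\varrho^2$. If $|d|\le\varrho$, then (10) gives $\chi_+\equiv0$, and (11) gives (ii). For $d=0$ this means $u\equiv0$. The other controller states then obey linear equations driven by the nominal trajectory, which proves (i). In all cases $\chi_+(t)\le|d|^2\exp(-\lambda t)$, and integrating (11) gives (iii). ∎

Proposition 3 does not show that $e$ converges to zero, because the update stops whenever $u$ is in the ball. Nor does it bound $x$. Both conclusions require the energy of the plant. Define the constants

$$
\Gamma=4r+\frac{r^2}{\alpha},\qquad \beta=\frac1{r+4\alpha},\qquad \kappa=2\alpha\beta<\frac12,\qquad \sigma=\frac{10}r+\frac4\alpha,\tag{12}
$$

and the signals

$$
\tilde a=u-a-\kappa e,\qquad \tilde c=c-\beta e,\qquad Q=\frac{|\tilde a|^2}{r}+\alpha|\tilde c|^2,\qquad D=b-c^\top u+\alpha|c|^2 .
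$$

The signal $D$ estimates the power that would be dissipated if $u$ were equal to the disturbance. The Lyapunov candidate is

$$
\mathcal W=\mathcal H+\frac1\lambda\left[D+\left(\sigma+\frac\beta2\right)|e|^2+\left(\sigma+\frac1r\right)\chi_+\right].\tag{13}
$$

**Lemma 4.** *There are $C_1,C_2>0$, depending only on $\alpha$ and $r$, such that*

$$
C_1(|e|^2+Q+|\chi|)\le\lambda(\mathcal W-\mathcal H)\le C_2(|e|^2+Q+|\chi|).\tag{14}
$$

*Under Assumption 2, the closed loop satisfies*

$$
\dot{\mathcal W}\le-\frac{|e|^2}{\Gamma}-\frac Q2-\frac\kappa r|\chi| .\tag{15}
$$

*Proof.* Evaluating (4) at $u$ and at $d$ gives two expressions for $D$:

$$
D=\alpha|c|^2+\frac{|u-a|^2-g(u)}{r}=\alpha|c|^2-c^\top e+\frac{|a-d|^2-\chi}{r}.\tag{16}
$$

By the second,

$$
\lambda(\mathcal W-\mathcal H)=\alpha|c|^2-c^\top e+\left(\sigma+\frac\beta2\right)|e|^2+\frac{|a-d|^2}{r}+\sigma\chi_++\frac{(-\chi)_+}{r}.
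$$

Since $\alpha\sigma>4$, the quadratic part is positive definite in $(e,c,a-d)$. These variables are an invertible linear function of $(e,\tilde c,\tilde a)$, so (14) holds.

Next, average the two expressions in (16) with weights $1-\kappa$ and $\kappa$. We have

$$
\begin{aligned}
(1-\kappa)|u-a|^2+\kappa|a-d|^2&=|\tilde a|^2+\kappa(1-\kappa)|e|^2,\\
\alpha|c|^2-\kappa c^\top e&=\alpha|\tilde c|^2-\frac{\kappa^2}{4\alpha}|e|^2,
\end{aligned}
$$

and $\kappa(1-\kappa)/r-\kappa^2/(4\alpha)=1/\Gamma$. Thus

$$
D=\frac{|e|^2}{\Gamma}+Q-\frac{(1-\kappa)g(u)+\kappa\chi}{r}\ \ge\ \frac{|e|^2}{\Gamma}+Q-\frac{\psi+\kappa\chi}{r}.\tag{17}
$$

Since $\mathcal H+D/\lambda=\eta+(\alpha|c|^2-c^\top u)/\lambda$, the equations (5) give

$$
\begin{aligned}
\frac d{dt}\left(\mathcal H+\frac D\lambda\right)
&=-\alpha|y|^2+y^\top u-b+(2\alpha c-u)^\top(y-c)-c^\top\Delta\\
&=-D-\alpha|y-c|^2-c^\top\Delta .
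\end{aligned}
$$

The term $\beta|e|^2/(2\lambda)$ of (13) has derivative $\beta e^\top\Delta$, which changes $-c^\top\Delta$ into $-\tilde c^\top\Delta$. Also, (10) implies $\frac{d}{dt}\chi_+\le-\lambda\chi_+$. Using (11) and (17), we obtain

$$
\dot{\mathcal W}\le-\frac{|e|^2}{\Gamma}-Q+\frac{\kappa\chi-\chi_+}{r}+\left[\frac\psi r-\tilde c^\top\Delta-\sigma\mu\left(|e|^2+\frac\psi2\right)\right].\tag{18}
$$

As $\kappa<1/2$, we have $\kappa\chi-\chi_+\le-\kappa|\chi|$. It remains to bound the square bracket by $Q/2$.

Put $\nu=\tilde a+\frac r2\tilde c$. The identity $\kappa+r\beta/2=1/2$ and the Cauchy–Schwarz inequality give

$$
u-z=\nu+\frac e2,\qquad |\nu|^2\le\left(r+\frac{r^2}{4\alpha}\right)Q=\frac{\Gamma Q}{4}.
$$

Hence

$$
\mu|u-z|^2=\frac\mu4|e|^2+2v^\top\nu-\mu|\nu|^2\le\frac\mu4|e|^2+\frac{rQ}{4}+\frac\Gamma r|v|^2 .
$$

By (8) and $\Gamma/r^2=4/r+1/\alpha$,

$$
\frac\psi r\le\frac Q4+\frac{\mu|e|^2}{4r}+\left(\frac5r+\frac1\alpha\right)\mu\psi .\tag{19}
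$$

The projection is non-expansive and $u\in\mathcal U$, so $|\Delta|\le|v|$. Therefore

$$
-\tilde c^\top\Delta\le\frac\alpha4|\tilde c|^2+\frac{|v|^2}{\alpha}\le\frac Q4+\frac{\mu\psi}{\alpha}.\tag{20}
$$

By the choice of $\sigma$, the right-hand sides of (19) and (20) sum to at most $Q/2+\sigma\mu(|e|^2+\psi/2)$. This is the required bound. ∎

**Proposition 5.** *Let Assumption 2 hold, and let $x^\star$ be asymptotically stable for the nominal system. For every $\lambda>0$ and $d\in\mathcal U$, the closed loop (1), (5) satisfies:*

*(i) The equilibrium (7) is asymptotically stable. A solution converges to it whenever the connected component $\Omega$ of $\{x:\mathcal H(x)\le\mathcal W(0)\}$ containing $x(0)$ is compact and lies in the nominal region of attraction.*

*(ii) If $\mathcal H$ is radially unbounded and the nominal system is globally asymptotically stable, then (7) is globally asymptotically stable.*

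*(iii) If the nominal Jacobian at $x^\star$ is Hurwitz and (9) is used with $\varrho=0$, there are $C,\omega>0$ such that*

$$
|x(t)-x^\star|+|u(t)-d|\le C\exp(-\omega t)\,\big(|x(0)-x^\star|+|d|\big)\tag{21}
$$

*for all sufficiently small $x(0)-x^\star$ and $d\in\mathcal U$.*

*Proof.* The variables $(x,e,\tilde a,\tilde c,\chi)$ are global coordinates for the closed loop. In them, (7) is the point $(x^\star,0,0,0,0)$. By Lemma 4, $\mathcal W$ is positive definite near this point and non-increasing, which proves stability.

Since $\mathcal H\le\mathcal W\le\mathcal W(0)$, the plant state remains in $\Omega$. If $\Omega$ is compact, (14) shows that the solution is bounded, and hence defined for all $t\ge0$. The function $|e|^2+Q+|\chi|$ is then uniformly continuous, and it is integrable by (15). By Barbalat's lemma it tends to zero.

Thus $x$ is a bounded solution of the nominal system with the vanishing perturbation $Ge(t)$. Its limit set is a nonempty compact subset of $\Omega$ which, by continuous dependence, is invariant under the nominal flow. Attraction to $x^\star$ is uniform on compact subsets of the region of attraction, so this limit set is $\{x^\star\}$. For initial states near (7), $\Omega$ lies in a small ball about $x^\star$, and (i) follows. Under the hypotheses of (ii), the conditions on $\Omega$ hold for every initial state.

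For (iii), the nominal Jacobian is $[J(x^\star)-R(x^\star)]\nabla^2\mathcal H(x^\star)$. It is nonsingular, so $\nabla^2\mathcal H(x^\star)>0$. The Lyapunov equation provides a positive definite quadratic form $L$ in $x-x^\star$ such that

$$
\dot L\le-|x-x^\star|^2+C_3|e|^2
$$

near $x^\star$, for some $C_3>0$. Set $\mathcal W_1=\mathcal W+L/(2\Gamma C_3)$. By (14) and (15), $\dot{\mathcal W}_1\le-2\omega\mathcal W_1$ near (7), with $\omega>0$ independent of $d$. Locally, $\mathcal W_1$ dominates a multiple of $|x-x^\star|^2+|e|^2$. For $\varrho=0$, its initial value is at most a multiple of $|x(0)-x^\star|^2+|d|^2$. This proves (21). ∎

The nominal stability hypotheses cannot be weakened, because a transparent controller reproduces the nominal trajectories. Note also that $d$ may lie on the boundary of $\mathcal U$. Lemma 4 gives explicit bounds on the transient as well.

**Corollary 6.** *Let Assumption 2 hold, let $\mathcal H$ be radially unbounded, and use (9). With $\delta=3\sigma\max\{|d|^2,\varrho^2\}/\lambda$,*

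$$
\mathcal H(x(t))\le\mathcal H(x(0))+\delta,\qquad \int_0^\infty|u-d|^2dt\le\Gamma\,\big[\mathcal H(x(0))+\delta\big].\tag{22}
$$

*Proof.* At $t=0$,

$$
\lambda(\mathcal W-\mathcal H)=\frac{\varrho^2}{r}+\left(\sigma+\frac\beta2\right)|d|^2+\left(\sigma+\frac1r\right)(|d|^2-\varrho^2)_+ .
$$

This is at most $(2\sigma+\beta/2+1/r)\max\{|d|^2,\varrho^2\}\le\lambda\delta$. Solutions are bounded by Lemma 4, and integrating (15) gives both claims. ∎

Increasing $\lambda$ therefore makes the energy overshoot arbitrarily small. It causes no peaking of the input, since the bounds of Proposition 3 do not depend on $\lambda$.

The next corollary allows a direct comparison with (3). Here $y$ is called detectable if every nominal trajectory with $y\equiv0$ converges to $x^\star$.

**Corollary 7.** *In place of Assumption 2, suppose only that $R\ge0$, $R_{aa}\le rI_m$ and $y$ is detectable. For any $\alpha>0$, apply the input $-\alpha y+u$, with $u$ generated by (5). Then (7) is asymptotically stable, and globally so if $\mathcal H$ is radially unbounded.*

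*Proof.* The new damping matrix $R+\alpha GG^\top$ satisfies Assumption 2. Its nominal system has $\dot{\mathcal H}\le-\alpha|y|^2$ and coincides with the original one where $y=0$. LaSalle's principle and detectability give the hypotheses of Proposition 5. ∎

Under the assumptions of Ferguson et al. (2018), an arbitrarily small damping injection is thus sufficient, however large $r$ is. It is the only input applied in the absence of a disturbance. By contrast, the stability condition for (3) requires $D_{c_3}>R_{aa}/3$.

## 5. Limits of transparent integral action

This section concerns arbitrary controllers of the form (2), with $\mathcal U=\mathbb R^m$. We first show that the coefficient $\Gamma$ in (22) is optimal.

**Proposition 8.** *For any $\alpha,r>0$ there are a system (1) with $n=2$, $m=1$ and radially unbounded $\mathcal H$, constant positive definite matrices $R_0,R_1$ satisfying Assumption 2, and a disturbance $d$, with the following property. For every controller that is transparent for $R_0$, the closed loop with damping $R_1$ and disturbance $d$ has solutions, with arbitrarily large $\mathcal H(x(0))$, such that*

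$$
\int_0^T|u-d|^2dt\ge\Gamma\left[\mathcal H(x(0))-2-\frac1{2\alpha^2}\right]
$$

*for some $T$ depending on the solution.*

*Proof.* Let $x=(p,q)$ and $\mathcal H=p^2/2+h(q)$. Here $h$ is smooth, even and convex, with $h(q)=q^2/2$ near zero and $h'(q)=1$ for $q\ge2$. In particular, $h(2)\le2$. Take

$$
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad R_i=\begin{bmatrix}\alpha&0\\0&0\end{bmatrix}+r\begin{bmatrix}1&k_i\\k_i&k_i^2\end{bmatrix},
$$

$$
k_0=-\frac1\alpha-\frac2r,\qquad k_1=\frac2r,\qquad d=-4-\frac r\alpha .
$$

Both matrices are positive definite and satisfy Assumption 2. On the half-line $p=1/\alpha$, $q\ge2$, we have $\nabla\mathcal H=\operatorname{col}(1/\alpha,1)$, and

$$
R_0\nabla\mathcal H=\begin{bmatrix}-1\\ 2/\alpha+4/r\end{bmatrix},\qquad R_1\nabla\mathcal H=\begin{bmatrix}3+r/\alpha\\ 2/\alpha+4/r\end{bmatrix}.
$$

It follows that

$$
(J-R_0)\nabla\mathcal H=(J-R_1)\nabla\mathcal H-Gd=\begin{bmatrix}0\\-1/\alpha-4/r\end{bmatrix}.
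$$

Start at $(1/\alpha,q_0)$ with $q_0>2$. When $u=0$, the undisturbed plant with $R_0$ and the disturbed plant with $R_1$ have the same trajectory until $T=(q_0-2)/(1/\alpha+4/r)$. By transparency, a closed-loop solution for the first plant has $u\equiv0$. On $[0,T]$ it is therefore also a closed-loop solution for the second, and

$$
\int_0^T|u-d|^2dt=d^2T=\Gamma(q_0-2).
$$

Finally, $\mathcal H(x(0))=1/(2\alpha^2)+h(2)+q_0-2$. ∎

The constant $\Gamma$ diverges as $r\to\infty$ and as $\alpha\to0$. In both limits the problem itself can become unsolvable.

**Proposition 9.** *Neither bound in Assumption 2 can be omitted in general.*

*(i) Consider any fully actuated mechanical system, that is, (1) with $x=\operatorname{col}(p,q)$,*

$$
J=\begin{bmatrix}0&-I_m\\I_m&0\end{bmatrix},\qquad \mathcal H=\tfrac12p^\top M^{-1}(q)p+V(q),\qquad M(q)>0 .
$$

*Let a controller be transparent for all constant matrices $R=\rho GG^\top$ with $\rho\ge\alpha$. For each such $R$ and each $\bar q\ne q^\star$, it fails to reject $d=-\nabla V(\bar q)$ from $\bar x=\operatorname{col}(0,\bar q)$.*

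*(ii) Consider the scalar system $\dot x=-Rx+u-d$. Let a controller be transparent for all constants $R\in(0,r]$. For $R=r$ and each $\bar x\ne0$, it fails to reject $d=-r\bar x$ from $\bar x$.*

*Proof.* In both cases $\bar x\ne x^\star$ is an equilibrium of the disturbed plant with $u=0$. We claim that it is also the limit, uniformly on bounded time intervals, of nominal trajectories $x_j$ that start at $\bar x$ and have damping in the given class.

In (ii), take $R=r/j$. In (i), take $\rho\to\infty$. As $y=\dot q$, the energy balance gives $\rho\int_0^t|\dot q|^2d\tau\le V(\bar q)$. Hence

$$
|q(t)-\bar q|^2\le\frac{tV(\bar q)}{\rho},\qquad \tfrac12p^\top M^{-1}p\le V(\bar q)-V(q(t)),
$$

which proves the claim.

The corresponding controller states satisfy $\dot\zeta_j=\varphi(x_j(t),\zeta_j)$, $\zeta_j(0)=\iota(\bar x)$ and $\upsilon(x_j,\zeta_j)=0$. We use Kamke's convergence theorem (Hartman, 1964, Chapter II, Theorem 3.2). It states that, if continuous right-hand sides converge uniformly on compact sets, then solutions with a common initial value have a subsequence converging to a maximal solution of the limit equation, uniformly on compact subintervals of its domain.

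We obtain a maximal solution of $\dot\zeta=\varphi(\bar x,\zeta)$ with $\zeta(0)=\iota(\bar x)$ and $\upsilon(\bar x,\zeta)\equiv0$. Then $(\bar x,\zeta(t))$ is a maximal solution of the disturbed closed loop, and $d$ is not rejected. ∎

The failures in Proposition 9 occur for arbitrarily small disturbances and initial errors. The last result explains why (5) is not smooth.

**Proposition 10.** *Let $\nabla^2\mathcal H(x^\star)>0$. Suppose that $\varphi,\upsilon,\iota$ are $C^1$, that $\varphi(x^\star,\iota(x^\star))=0$, and that the controller is transparent for both $R$ and $R+\rho GG^\top$, for some $\rho>0$. Then the closed loop with damping $R$ cannot satisfy (21) for all small $x(0)-x^\star$ and $d$.*

*Proof.* By transparency, $(x^\star,\iota(x^\star))$ is a closed-loop equilibrium for $d=0$. Write the linearisation with damping $R$ as

$$
\dot\xi=A\xi-Bd,\qquad u=K\xi,\qquad y=N\xi,
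$$

and let $F(s)=-K(sI-A)^{-1}B$. Suppose that (21) holds. Differentiating the solution with respect to $d$ shows that the step response of $F$ converges exponentially to $I_m$. Thus $F(s)\to I_m$ as $s\downarrow0$, and the rational matrix $F$ is invertible.

With damping $R+\rho GG^\top$, the matrix $A$ is replaced by $A_\rho=A-\rho BN$. Let $\xi_0=\operatorname{col}(w,\iota'(x^\star)w)$, where $w\in\mathbb R^n$. Differentiating the two transparency identities with respect to $x(0)$ gives

$$
K\exp(At)\xi_0=K\exp(A_\rho t)\xi_0=0,\qquad t\ge0 .
$$

Let $\hat y$ be the Laplace transform of $N\exp(A_\rho t)\xi_0$. Variation of constants yields $\rho F(s)\hat y(s)=0$, so $\hat y=0$. In particular,

$$
N\xi_0=G^\top\nabla^2\mathcal H(x^\star)w=0
$$

for every $w$. This contradicts $\nabla^2\mathcal H(x^\star)>0$. ∎

## 6. 2-degree of freedom manipulator

We evaluate the guarantees for the energy-shaped planar manipulator of Ferguson et al. (2018). It is a fully actuated mechanical system with a bounded, uniformly positive definite inertia matrix and

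$$
V=\tfrac12(q-q^\star)^\top\operatorname{diag}(30,20)(q-q^\star),\qquad R=G(5I_2+D_p)G^\top .
$$

We take the joint friction matrix with the dissipative sign,

$$
D_p=\ell_1\begin{bmatrix}1&0\\0&0\end{bmatrix}+\ell_2\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
$$

The smoothed Coulomb coefficients of that example satisfy $0\le\ell_i(x)\le2/\sqrt{0.1}$, and nothing else about them is used here. The largest eigenvalue of $D_p$ is at most $(3+\sqrt5)/\sqrt{0.1}<17$. Assumption 2 therefore holds with $\alpha=5$ and $r=17$, giving $\Gamma=125.8$. The nominal system is globally asymptotically stable by LaSalle's principle.

Restrict the added torque to $\mathcal U=[-50,50]\times[-30,30]$, and take $\varrho^2=3400$. The disturbance $d=(50,30)$ used in that example is a corner of $\mathcal U$. Without a disturbance, the added torque is identically zero. With any $d\in\mathcal U$ present from $t=0$, the error $|u-d|$ decreases monotonically to zero and the manipulator converges to $q^\star$ from every initial state. By (22), the energy never exceeds its initial value by more than $14160/\lambda$.

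If the disturbance appears as a later step, convergence still follows from Proposition 5(ii). Monotonicity is then guaranteed only if the new disturbance lies in the current ball $\{g\le0\}$.

## 7. Conclusion

Under an upper bound on the actuated damping and a positive lower bound on the damping of the passive output, integral action can leave every undisturbed trajectory of a pH system unchanged. It can do so while preserving asymptotic stability under every constant matched disturbance that the input is able to balance. For radially unbounded Hamiltonians, the integral squared rejection error grows by at most $4r+r^2/\alpha$ per unit of initial energy, and this coefficient is optimal among transparent controllers in the worst case over plants. The effects of measurement noise and of errors in $J$ and $\mathcal H$ have not been studied here.
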